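\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}
\title{When Do Many Elevators Synchronize?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the start-of-day elevator model of Feng and Redner when the number $k$ of cars and the passenger arrival rate grow in proportion. The car capacity is fixed, demand is high enough to keep the cars busy, and cycle times are bounded, log-concave and load dependent. We derive an explicit characteristic equation and prove that, unless it has a nonzero imaginary root, it decides the fate of an uncorrelated flow of cars. The flow either survives for a stretched-exponential time or develops macroscopic bunches within a time $O(\log k)$. If the equation signals bunching at the capacity limit, then the mean waiting time lies between $c/\log k$ and a constant, on a range of subcritical loads that does not shrink with $k$. Holding each car until it is full would give a wait of order $1/k$. A small random modulation of the demand removes the logarithm from the lower bound. We verify the hypotheses for Feng and Redner's example of 100 floors and 20-person cars, with the floors treated as a continuum, and show that both phases occur there.
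\end{abstract}

\section{Introduction}

Does a larger bank of elevators mean a shorter wait? Suppose that a building doubles both its population and its number of cars. Independent cars would reach the lobby twice as often, and the wait would be halved. This reasoning underlies the design rule that the interval between cars is the cycle time divided by the number $k$ of cars~\cite{Barney}. Real cars, however, tend to arrive together. A car that follows closely on another finds few passengers, makes a quick trip, and gains on the car ahead.

This feedback has long been known for buses~\cite{NP,OEC,Saw}. For elevators it has been studied through simulations and reduced dynamical models~\cite{PG,Nagatani,Tanida,TT}. The work closest to ours is that of Feng and Redner~\cite{FR}. They introduced a minimal stochastic model of the morning rush, found its critical arrival rate $\lambda_c$, and observed synchronization in simulations of up to six cars. A deterministic argument led them to place complete locking in the window $\lambda_c(k-1)/k<\lambda<\lambda_c$. This window closes as $k$ grows, which suggests that a large bank running at a fixed fraction of its capacity is uncorrelated. Queueing theory points the same way, since a standard $k$-server queue at fixed utilization below one has mean wait $O(1/k)$~\cite{LG}. Oscillations with other causes have been analyzed in closed multiclass networks~\cite{RSV} and in a memory-constrained server~\cite{Ao}. We know of no rigorous result on whether a large bank of elevators synchronizes, or on what this costs the passengers.

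Here we address both questions, for arrival rate $\lambda=\alpha k$, fixed car capacity, and the class of cycle times specified in Sec.~\ref{sec:model}. Everything is governed by one explicit equation $\chi(z)=1$, which we assume to have no nonzero imaginary root.
\begin{itemize}
\item At any subcritical load that keeps the cars busy, the uncorrelated flow breaks up in logarithmic time if the equation has a root with $\re z>0$. Otherwise it persists for a stretched-exponential time (Theorem~\ref{thm:sync}).
\item If there is such a root at $\lambda_c$, then the $1/k$ law fails on a $k$-independent range of $\lambda/\lambda_c$ below one. The mean wait is bounded, but it is at least $c/\log k$. Sending cars off promptly is then worse, by a factor of order at least $k/\log k$, than holding them until they are full. With a small random modulation of demand, the wait does not tend to zero at all (Theorem~\ref{thm:wait}).
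\item These hypotheses hold for the numerical example of \cite{FR}. They also hold for large cars when the loading time of a full car is comparable to the travel time and the ratio of the two is rational. Such cars also synchronize at light loads (Theorem~\ref{thm:building}).
\end{itemize}

Several of our tools are borrowed. Testing an asynchronous state with a characteristic equation is familiar from pulse-coupled oscillators~\cite{AvV}. We average over the fast lobby dynamics as in \cite{HK}, using perturbed test functions~\cite{Kushner}. That noise expels a process from an unstable point is the idea of \cite{Pemantle}, and long confinement near stable equilibria is proved for mean-field diffusions in \cite{CC}. Instability alone says nothing about waiting, because a small oscillation creates no queue. The additional step is a rigidity property: near capacity, a bank without a macroscopic queue is forced toward the uniform flow, even when that flow is unstable.

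Section~\ref{sec:model} defines the model, and Sec.~\ref{sec:unc} describes the uncorrelated state and its fluctuations. We prove the synchronization criterion in Sec.~\ref{sec:sync} and the waiting-time bounds in Sec.~\ref{sec:wait}. Section~\ref{sec:building} locates the roots for a uniform building, and Sec.~\ref{sec:concl} lists what remains open.

\section{Model}\label{sec:model}

We make the following assumptions.
\begin{enumerate}
\item Passengers reach the lobby as a Poisson process of rate $\lambda=\alpha k$. There are $k$ cars, each of capacity $C\ge2$.
\item A returning car that finds $Q\ge1$ passengers leaves at once with the first $\min(Q,C)$ of them. A car that finds nobody becomes idle. A passenger who finds an idle car leaves in it at once.
\item A car that leaves with $n$ passengers returns after an independent cycle time $T_n$, which includes loading and unloading. Its density $f_n$ is log-concave and is supported in $[b,L]$, where $b>0$ and $L\ge1$.
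\item The mean $\mu_n=\E T_n$ is strictly increasing in $n$, and $\mu_n/n$ is strictly decreasing.
\end{enumerate}

The basic example is the \emph{uniform building} of \cite{FR}. It has $F$ floors, travel time $\tau_e$ per floor, and entry or exit time $\tau_s$ per passenger. As in the calculations of \cite{FR}, destinations are uniform on a continuum. In units of $2F\tau_e$,
\begin{equation}\label{uniform}
T_n=bn+\max(U_1,\dots,U_n),\qquad b=\frac{\tau_s}{F\tau_e},
\end{equation}
with independent $U_i$ uniform on $[0,1]$. Our assumptions also allow express zones and tapered buildings with a log-concave profile. They leave out traffic between floors and any central control of the cars.

Let $Q(t)$ be the number of waiting passengers, $I(t)$ the number of idle cars, and $X=Q-I$. Together with the loads and ages of the trips in progress, $X$ is a Markov process. For a time interval $J$, let $A(J)$, $R(J)$ and $D_n(J)$ count passenger arrivals, car returns, and departures with load $n$, and put $D=\sum_nD_n$. We write
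\[
S_n(a)=\PP(T_n>a)\quad(a\ge0),\qquad h_n=f_n/S_n,\qquad \varphi_n(z)=\E e^{-zT_n},
\]
with $S_n(a)=0$ for $a<0$. By log-concavity, $f_n$ is bounded and unimodal. The formula $1/h_n(a)=\int_0^\infty f_n(a+s)/f_n(a)\,ds$ shows that the hazard rate $h_n$ is strictly increasing inside the support of $f_n$.

The total time spent waiting up to time $t$ is $\int_0^tQ$. We therefore measure the \emph{mean wait} by $\underline W$ and $\overline W$, the lower and upper limits of $(\lambda t)^{-1}\E\int_0^tQ$ as $t\to\infty$.

Throughout, $k$ is large. The positive constants $c,K$, and those implicit in $O(\cdot)$, may change from line to line. They do not depend on $k$, on time, or on the initial state.

\section{Uncorrelated Elevators}\label{sec:unc}

\subsection{The steady state}

Imagine first that cars return as a Poisson process of rate $kr$, with $0<r<\alpha$. Then $X$ has generator $k\cL_r$, where
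\[
\cL_r\psi(x)=\alpha[\psi(x+1)-\psi(x)]+r[\psi(x')-\psi(x)].
\]
Here $x'=(x-C)^+$ for $x\ge1$, and $x'=x-1$ for $x\le0$. Cars with load $n$ leave at rate $k\gamma_n(X,r)$, with
\[
\gamma_n(x,r)=r\,\one\{\min(x,C)=n\}+\alpha\,\one\{n=1,\ x<0\}.
\]
Define $m$, $q>0$ and $\kappa$ by
\[
m=\frac\alpha r=q+q^2+\dots+q^C,\qquad \kappa=\frac{(1-q)(m-1)}{m-q}.
\]
If $r>\alpha/C$, then $q<1$. Balancing the flux between $x$ and $x+1$ gives the stationary law $\pi(x)=\kappa q^x$ for $x\ge0$ and $\pi(x)=\kappa m^x$ for $x\le0$. The $\pi$-averages of the $\gamma_n$ are
\begin{equation}\label{dn}
d_1(r)=r\kappa\Big(q+\frac m{m-1}\Big),\quad d_n(r)=r\kappa q^n\ \ (1<n<C),\quad d_C(r)=rq^C\,\frac{m-1}{m-q}.
\end{equation}
These expressions are analytic on $0<r<\alpha$, and we use them on that whole range. Conservation of cars and of passengers gives, first for $q<1$ and then by analyticity,
\begin{equation}\label{cons}
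\sum_n d_n(r)=r,\qquad \sum_n n\,d_n(r)=\alpha .
\end{equation}

In a steady flow with essentially all cars busy, the return rate $r_*$ must solve
\begin{equation}\label{fixed}
\sum_n\mu_nd_n(r_*)=1 .
\end{equation}
For $\alpha/C<r<\alpha$, the sum $\sum_n\mu_nd_n(r)$ is $\alpha$ times the mean of $\mu_n/n$ under the probability weights $nd_n/\alpha$. By \eqref{dn}, each ratio $d_{n+1}/d_n$ has positive derivative in $q$. The $q$-derivative of that mean is thus the covariance of the decreasing sequence $\mu_n/n$ with the increasing sequence $\partial_q\log d_n$, which is negative. Since $q$ decreases with $r$, we get $\sum_n\mu_nd_n'(r)>0$. The sum runs from $\alpha\mu_C/C$ to $\alpha\mu_1$. Hence \eqref{fixed} has exactly one solution $r_*\in(\alpha/C,\alpha)$ when
\[
\alpha_1:=1/\mu_1<\alpha<\alpha_c:=C/\mu_C .
\]
Here $k\alpha_c$ is the critical rate $\lambda_c$ of \cite{FR}. Below $\alpha_1$ there are enough cars for passengers to ride alone, and we do not consider that range. The solution extends smoothly to $r_*=\alpha_c/C$ at $\alpha=\alpha_c$.

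The \emph{uncorrelated start} is the following initial condition. The lobby is empty, and each car independently has load $n$ and trip age $a$ with probability density $d_n(r_*)S_n(a)$.

\subsection{The characteristic equation}

A small change $e^{zt}$ in the return rate changes the departure rates by $d_n'(r_*)e^{zt}$. When these cars come back, they reproduce the original change if $\chi(z)=1$, where
\begin{equation}\label{chi}
\chi(z)=\sum_{n=1}^Cw_n\varphi_n(z),\qquad w_n=d_n'(r_*).
\end{equation}
By \eqref{cons}, $\sum w_n=1$ and $\sum nw_n=0$. Some weights are therefore negative, so $|\chi|$ can exceed one on the imaginary axis. At $\alpha_c$ we have $q=1$, and differentiating \eqref{dn} gives
\begin{equation}\label{wc}
w_1=\frac2{C+1}+\frac{2C}{C^2-1},\quad w_n=\frac2{C+1}\ \ (1<n<C),\quad w_C=-\frac{C^2-2C+3}{C^2-1}.
\end{equation}
The root $z=0$ expresses conservation of cars. It is simple, because $-\chi'(0)=\sum w_n\mu_n>0$. We showed this above for $\alpha<\alpha_c$, and at $\alpha_c$ the sum equals $\sum_{n<C}w_n(\mu_n-n\mu_C/C)>0$.

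Call $\alpha\in(\alpha_1,\alpha_c]$ \emph{regular} if $\chi(i\omega)\ne1$ for all real $\omega\ne0$. A regular $\alpha$ is \emph{unstable} if $\chi(z)=1$ has a root with $\re z>0$, and \emph{stable} otherwise. Thus both words include regularity. They refer to the uniform flow of cars and not to growth of the queue. Since each $f_n$ has bounded variation, $\chi(z)=O(1/|z|)$ for $\re z\ge-1$. By Hurwitz's theorem, all three properties persist under small changes of $\alpha$.

\subsection{Fluctuations}

We now compare the true process with this picture. For a family of functions $g=(g_n)$, write
\[
(g\star D)(t)=\frac1k\sum_n\int g_n(t-s)\,dD_n(s),\qquad\text{and set}\qquad \bar r=f\star D,\quad u=\bar r-r_* .
\]
Thus $k\bar r$ is the return rate forecast from past departures. The true intensity of returns, $k\tilde r(t)$, is the sum of the hazard rates of the trips in progress. Every trip lasts at least $b$, so $D(J)=O(k)$ when $|J|\le L$. Hence both $\bar r$ and its total variation $\TV_J(\bar r)$ are $O(1)$.

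Put $\zeta=k^{1/100}$ and $H=\exp(k^{1/200})$. An event is \emph{overwhelmingly likely} if it fails with probability $O(e^{-c\zeta})$. For an arbitrary initial state we work on the time range $\cT=[2L,H]$. For the uncorrelated start we take $\cT=[0,H]$ and set $dD_n(s)=kd_n(r_*)\,ds$ for $s<0$.

Two standard facts will be used repeatedly. The first is Freedman's inequality, in discrete and continuous time~\cite{Freedman,SW}. For a martingale started at zero with jumps bounded by $B$, the probability of reaching $\pm\zeta(\sqrt V+B)$ while the predictable quadratic variation is at most $V$ is at most $2e^{-\zeta/4}$. The second is that a bounded unimodal function is a superposition of indicators of intervals. An estimate of $D_n(J)$ that is uniform over intervals therefore passes to $f\star D$ and $S\star D$, with an error of the same order.

\begin{lemma}\label{lem:conc}
There is a predictable process $\hat r$ with $|\hat r-\bar r|\le k^{-1/3}$ for which the following is overwhelmingly likely. For all $t\in\cT$ and all intervals $J\subset\cT$ with $|J|\le L$,
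\begin{gather}
\big|A(J)-\alpha k|J|\big|+\Big|R(J)-k\int_J\bar r\Big|=O\big(\zeta+\zeta\sqrt{k|J|}\big),\label{count}\\
1-I(t)/k=(S\star D)(t)+O(\zeta k^{-1/2}),\label{mass}\\
\int_J|\tilde r-\hat r|=O(k^{-0.55}),\qquad \TV_J(\hat r)=O(\zeta).\label{hat}
\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app}. Each departure is triggered by an arrival or a return, so \eqref{count} gives
\begin{equation}\label{dens}
D(J)=O(k|J|+\zeta^2).
\end{equation}

Next we average over the lobby. It matters that the following lemma also covers $r\le\alpha/C$, where the lobby has no stationary law.

\begin{lemma}\label{lem:poisson}
For $0<r<\alpha$ there are functions $\psi_n(x,r)$ with $\psi_n(0,r)=0$ and $\gamma_n+\cL_r\psi_n=d_n(r)$. The increments $\psi_n(x+1,r)-\psi_n(x,r)$ converge as $x\to\pm\infty$. They and their $r$-derivatives are bounded, uniformly in $x$ and locally uniformly in $(r,\alpha)$.

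If $r>\alpha/C$, the equation $x^++\cL_r\psi=\kappa q/(1-q)^2$ has a solution whose increments are $O(1+|x|)$.
\end{lemma}

\begin{proof}
Drop the index $n$ and call the increments $a(x)$. The equation at $x\le-1$ is solved by the constant $a(x)=(d-\gamma(-1))/(\alpha-r)$ for $x\le-1$. The equations at $x\ge0$ then say that
\begin{equation}\label{gf}
\Big(\alpha-r\sum_{j=1}^Cs^j\Big)\sum_{x\ge0}a(x)s^x=ra(-1)+\sum_{x\ge0}\big(d-\gamma(x)\big)s^x .
\end{equation}
The right side is $p(s)/(1-s)$ for a polynomial $p$. If $q<1$, its value at $s=q$ is $\kappa^{-1}\sum_x\pi(x)(d-\gamma(x))=0$. By analyticity, $p(q)=0$ for every $r$.

The first factor on the left of \eqref{gf} is $r(q-s)\Pi(s)$, where
\[
\Pi(s)=\sum_{i=0}^{C-1}(1+q+\dots+q^{C-1-i})s^i .
\]
These coefficients are positive and strictly decreasing. So $(1-s)\Pi(s)=\Pi(0)-\sum_{i=1}^Cc_is^i$, with positive $c_i$ whose sum is $\Pi(0)$. It follows that $\Pi$ has no zero in $|s|\le1$. After cancelling $q-s$, the only possible singularity of $\sum a(x)s^x$ in some disc of radius larger than one is a simple pole at $s=1$. Everything depends analytically on $(r,\alpha)$, so Cauchy's estimates give the first claim.

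For $\gamma(x)=x^+$, whose $\pi$-average is $\kappa q/(1-q)^2$, the same calculation gives a double pole at $s=1$.
\end{proof}

Let $\varrho$ be a predictable process with values in a fixed compact subset of $(0,\alpha)$. To an arrival or return at time $t$, attach the bounded mark
\[
\one\{\text{a car leaves with load }n\}+\psi_n(X(t),\varrho(t))-\psi_n(X(t-),\varrho(t)).
\]
Let $M_n^\varrho$ be the martingale obtained by compensating the sum of these marks.

\begin{lemma}\label{lem:avg}
For every interval $J\subset\cT$,
\[
D_n(J)=k\int_Jd_n(\varrho)+M_n^\varrho(J)+O\Big(k\int_J|\tilde r-\varrho|+\big(1+\sup_J|X|\big)\big(1+\TV_J(\varrho)\big)\Big).
\]
\end{lemma}

\begin{proof}
The compensator has density $k[\gamma_n(X,\tilde r)+\cL_{\tilde r}\psi_n(\cdot,\varrho)(X)]$. The bracket is affine in $\tilde r$ with bounded slope, and equals $d_n(\varrho)$ when $\tilde r=\varrho$. Since $X$ is constant between events, the differences of $\psi_n$ telescope, apart from the changes in $\varrho$ from one event to the next. Both $\psi_n$ and $\partial_r\psi_n$ are $O(|x|)$, which gives the last error term.
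\end{proof}

Fix a small $\eta_0>0$ with $[r_*-2\eta_0,r_*+2\eta_0]\subset(0,\alpha)$, and let $\varrho$ be $\bar r$ clipped to $[r_*-\eta_0,r_*+\eta_0]$. On the event of Lemma~\ref{lem:conc}, the predictable variation of $M_n^\varrho$ is $O(k)$ per unit time. It is therefore overwhelmingly likely that, in addition, $M_n^\varrho(J)=O(\zeta\sqrt k)$ for all $J\subset\cT$ with $|J|\le L$. Call the combined event $\cE$. On $\cE$, whenever $|u|\le\eta_0$ on such an interval,
\begin{equation}\label{fluid}
\frac{D_n(J)}k=\int_Jd_n(\bar r)+O\Big(k^{-1/3}+\sup_J\frac{|X|}k\Big).
\end{equation}
The next two lemmas hold on $\cE$, for all $[t_1,t_2]\subset\cT$ at once.

\begin{lemma}[Clearing]\label{lem:clear}
Fix $\epsilon>0$. If $\bar r\ge\alpha/C+\epsilon$ on $[t_1,t_2]$ and $Q(t_1)\le k$, then $Q=O(\zeta^2)$ on $[t_1+K,t_2]$. If $\bar r\le\alpha-\epsilon$ on $[t_1,t_2]$, then $I=O(\zeta^2)$ on $[t_1+K,t_2]$. The constants depend on $\epsilon$, and the delay $K$ is not needed if $X(t_1)=0$.
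\end{lemma}

\begin{proof}
Given $t$, let $s$ be the supremum of the times in $[t_1,t]$ at which $Q<C$, or $s=t_1$ if there are none. Every return in $(s,t]$ removes $C$ passengers. Splitting $(s,t]$ into pieces of length at most $L$ and using \eqref{count}, we get $Q(t)\le Q(s)-\epsilon k(t-s)/2+O(\zeta^2)$. Either $Q(s)\le C$ or $s=t_1$, and the first claim follows. For $I$, go back to the last time at which $I=0$. After that time each arrival removes an idle car, and $I(t_1)\le k$ always holds.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\alpha\in(\alpha_1,\alpha_c]$ be regular, and let $\eta_0$ be small enough. If $|u|\le\eta_0$ and $|X|\le\delta k$ on $[t_1,t_2]$, then on that interval
\[
|u(t)|\le K\big(\delta+k^{-1/3}+e^{-c(t-t_1)}+e^{-c(t_2-t)}\big).
\]
The same $\eta_0,c,K$ serve for all $\delta$ and all nearby values of $\alpha$. If $\alpha$ is stable, the start is uncorrelated and $t_1=0$, then both exponentials can be omitted.
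\end{lemma}

\begin{proof}
Put $\delta'=\delta+k^{-1/3}$ and $y_n=d_n(\bar r)-d_n(r_*)=w_nu+O(u^2)$. Insert \eqref{fluid} into the definition of $\bar r$ and into \eqref{mass}. By \eqref{cons} and \eqref{fixed}, on $[t_1+L,t_2]$,
\[
u=\sum_nf_n*y_n+O(\delta'),\qquad 0=\sum_nS_n*y_n+O(\delta').
\]
Replace $u$ by zero outside $[t_1,t_2]$, and define $g=u-\sum_nw_n(f_n-S_n)*u$ on the whole line. Then
\[
|g(t)|\le K\Big(\delta'+\eta_0\sup_{[t-L,t]}|u|\Big)\qquad\text{on }[t_1+L,t_2].
\]
Moreover $g$ is bounded on $[t_1,t_1+L]\cup[t_2,t_2+L]$, and it vanishes outside $[t_1,t_2+L]$.

The map $u\mapsto g$ has Laplace symbol $(1-\chi(z))(1+1/z)$. By regularity and the simplicity of the root at zero, the symbol has no zero in a neighborhood of some strip $|\re z|\le2c$. Its reciprocal is $1+O(1/(1+|z|))$ there. By the Paley--Wiener theorem, $u=g+G*g$ for a kernel $G$ with $e^{2c|t|}G\in L^2$, and hence $e^{c|t|}G\in L^1$.

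Let $v(t)=\delta'+e^{-c|t-t_1|}+e^{-c|t-t_2|}$ and $U=\sup|u|/v$. Since $v(s)\le e^{c|t-s|}v(t)$, we obtain first $|g|\le K(1+\eta_0U)v$ and then $U\le K(1+\eta_0U)$. For small $\eta_0$ this gives $U\le2K$. For a nearby value $\alpha'$ we keep the same kernel, which only replaces $\eta_0$ by $\eta_0+O(|\alpha'-\alpha|)$.

In the stable case the symbol has no zero in $\re z\ge-2c$, so $G$ is supported on $[0,\infty)$ and the values of $g$ after $t_2$ are irrelevant. For the uncorrelated start, $u=0$ at negative times and \eqref{fluid} is exact there. Thus there is no boundary term at $t_1=0$ either.
\end{proof}

\section{Synchronization}\label{sec:sync}

We measure bunching by the largest recent excess or deficit of returning cars, as a fraction of the fleet:
\[
\Delta(t)=\sup_{0\le s\le1}\Big|\frac{R(t-s,t]}{k}-r_*s\Big|,\qquad t\ge1.
\]
For independent cars in equilibrium this would be of order $k^{-1/2}$.

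\begin{theorem}\label{thm:sync}
Assume (i)--(iv), and fix $\alpha\in(\alpha_1,\alpha_c)$.

(a) Let $\alpha$ be stable and the start uncorrelated. With probability tending to one as $k\to\infty$, for all $1\le t\le\exp(k^{1/200})$,
\[
\Delta(t)\le k^{-0.3},\qquad\Big|\int_{t-1}^tQ-\frac{\kappa q}{(1-q)^2}\Big|\le k^{-1/4},
\]
where $q$ and $\kappa$ are evaluated at $r_*$.

(b) Let $\alpha$ be unstable. There are $\eta,K>0$ such that, for all large $k$ and from every initial state, the first time at which $\Delta>\eta$ has mean at most $K\log k$.
\end{theorem}

In case (a), the wait per passenger over this period is asymptotic to $\kappa q/[(1-q)^2\alpha k]$, which is the $1/k$ law. In case (b), the Markov property shows that macroscopic bunches recur forever.

\subsection{The stable case}

\begin{proof}[Proof of Theorem~\ref{thm:sync}(a)]
Work on $\cE$, and suppose that $|u|\le k^{-0.3}$ on $[0,t]$. This is true for $t=0$. Lemma~\ref{lem:clear} gives $X=O(\zeta^2)$ on $[0,t]$, and Lemma~\ref{lem:rigid} then gives $u=O(k^{-1/3})$ there. Up to time $t+b$, the forecast $\bar r$ involves only departures up to time $t$. So \eqref{fluid} yields $u=O(k^{-1/3})$ on $[0,t+b]$, with a constant independent of $t$. By induction, $u=O(k^{-1/3})$ and $X=O(\zeta^2)$ up to time $H$. The bound on $\Delta$ follows from \eqref{count}.

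Now take the function $\psi$ from the last part of Lemma~\ref{lem:poisson}, at $r=r_*$ and with $\psi(0)=0$. Up to time $H$ we have $\psi(X)=O(\zeta^4)$, and the drift of $\psi(X)$ is
\[
k\big[\kappa q/(1-q)^2-Q+O(\zeta^2|\tilde r-r_*|)\big].
\]
Stop its martingale part when $|X|$ exceeds $K\zeta^2$. By Freedman's inequality, it is overwhelmingly likely that all increments of this martingale over unit intervals are $O(\zeta^3\sqrt k)$. Integrating over $[t-1,t]$ and dividing by $k$ gives the second bound, with error $O(\zeta^2k^{-1/3})$.
\end{proof}

\subsection{The unstable case}

\begin{proposition}\label{prop:escape}
Let $\alpha\in(\alpha_1,\alpha_c)$ be unstable. There are $\eta_1,c,K_1>0$ such that, for every initial state and every $t_0\in[2L,k]$,
\[
\PP\big(Q(t_0)\le k\ \text{ and }\ |u|\le\eta_1\text{ on }[t_0,t_0+3K_1\log k]\big)\le1-c .
\]
\end{proposition}

\begin{proof}
Take $\eta_1=\min(\eta_0,(r_*-\alpha/C)/2)$, and put $t_j=t_0+jK_1\log k$ for $j=1,2$. Let $\mathcal C$ be the intersection of $\cE$ with the event in the statement. If $K_1$ is large, Lemmas~\ref{lem:clear} and~\ref{lem:rigid} show that on $\mathcal C$,
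\begin{equation}\label{small}
X=O(\zeta^2)\quad\text{and}\quad u=O(k^{-1/3})\qquad\text{on }[t_1,t_2].
\end{equation}
We will see that this requires an unlikely cancellation of the noise.

\emph{The unstable mode.} Fix a root $z$ of $\chi(z)=1$ with $\re z>0$, and abbreviate $\varphi_n=\varphi_n(z)$. Define
\[
e_n(a)=\E\big[e^{-z(T_n-a)}\mid T_n>a\big].
\]
Then $|e_n|\le1$, $e_n(0)=\varphi_n$, and almost everywhere
\begin{equation}\label{ode}
e_n'=ze_n+h_n(e_n-1).
\end{equation}
Let $Z(t)$ be the sum of $e_n(a)$ over the loads and ages of all trips in progress, so that $|Z|\le k$. By \eqref{ode} and the identity $dR=dD+dI$,
\begin{equation}\label{dZ}
dZ=zZ\,dt+\sum_n(\varphi_n-1)\,dD_n-dI+dM_0 .
\end{equation}
Here $M_0$ is the compensated sum of the marks $1-e_n(a)$, attached to returns with load $n$ and age $a$.

Let $\varrho$ now be $\hat r$ clipped to within $k^{-0.3}$ of $r_*$. On $\mathcal C$ we have $\varrho=\hat r$ throughout $[t_1,t_2]$. Put $\Gamma(r)=\sum_n(\varphi_n-1)d_n(r)$. The characteristic equation says precisely that $\Gamma'(r_*)=0$, so $\Gamma(\varrho)=\Gamma(r_*)+O(k^{-0.6})$. Set
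\[
Y=Z+\frac{k\Gamma(r_*)}z,\qquad M=M_0+\sum_n(\varphi_n-1)M_n^\varrho,\qquad N=\int_{t_1}^{t_2}e^{-z(t-t_1)}\,dM(t).
\]
Insert Lemma~\ref{lem:avg} into \eqref{dZ}, and use \eqref{hat} and \eqref{small}. On $\mathcal C$, the increment of $Y-z\int Y-M$ over any subinterval of $[t_1,t_2]$ of length at most one is $O(k^{0.45})$. Integrating by parts against the decaying exponential gives
\begin{equation}\label{duhamel}
e^{-z(t_2-t_1)}Y(t_2)=Y(t_1)+N+O(k^{0.45}).
\end{equation}
The left side is $O(1)$ once $K_1\re z\ge1$. Hence $|Y(t_1)+N|=O(k^{0.45})$ on $\mathcal C$.

\emph{The size of the noise.} We no longer restrict to $\mathcal C$. Let $\E_1$ denote expectation given the history up to $t_1$. Then $\E_1N=0$. The jumps of $M$ are bounded, and the number of events per unit time is at most $Kk$ plus a Poisson variable of mean $\alpha k$. The Burkholder--Davis--Gundy inequality gives $\E_1|N|^4\le Kk^2$.

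We claim that $\E_1|N|^2\ge ck$. When a car with load $n$ and age $a$ returns to a lobby in state $x$, the jump of $M$ has the form $v(x)-e_n(a)+O(k^{-0.3})$. By Lemma~\ref{lem:poisson}, the deterministic sequence $v(x)$ converges as $x\to\pm\infty$. The closure $\mathcal V$ of its range is therefore compact and countable.

Each level set of $e_n$ has measure zero within the support of $f_n$. Indeed, $e_n'=0$ almost everywhere on a set $\{e_n=y\}$. There \eqref{ode} reads $zy=h_n(a)(1-y)$, which holds for at most one $a$ because $h_n$ is strictly increasing. Thus $\PP(e_n(T_n)\in\mathcal V)=0$. Choose $c_0>0$ so that, for each $n$, the distance from $e_n(T_n)$ to $\mathcal V$ is at least $2c_0$ with probability at least $1/2$. Each trip then has probability at least $1/2$ of ending in a jump of size at least $c_0$, whatever the state of the lobby at its return.

If no car is idle at time $t_1+L$, then all $k$ cars have departed during $J=(t_1,t_1+L]$. Otherwise the queue is empty at that time, and $D(J)\ge A(J)/C$. So $\E_1D(J)\ge ck$. These trips end by time $t_1+2L$, and $\E_1|N|^2$ is the expected sum of the squared moduli of the jumps of the integral $N$. The claim follows.

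Since $Y(t_1)$ is known at time $t_1$, we have
\[
\E_1|Y(t_1)+N|^2\ge|Y(t_1)|^2+ck,\qquad \E_1|Y(t_1)+N|^4\le K\big(|Y(t_1)|^2+k\big)^2 .
\]
By the Paley--Zygmund inequality, $|Y(t_1)+N|\ge c\sqrt k$ with probability at least $c$. This is incompatible with $\mathcal C$. As $\PP(\cE)\to1$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sync}(b)]
Let $\Lambda=4K_1\log k$. Suppose that $\cE$ holds and that $\Delta\le\eta$ on $[1,\Lambda]$. For $t\in[4L,\Lambda]$ and $s\le1$, the estimate \eqref{dens} and the bounded variation of the $f_n$ give $|u(t)-u(t-s)|\le Ks+o(1)$. By \eqref{count}, $|\int_{t-s}^tu|\le\eta+o(1)$. Taking $s=\sqrt\eta$, we find that $|u|\le K\sqrt\eta\le\eta_1$ on $[4L,\Lambda]$ if $\eta$ is small.

Next, $Q<C$ at some time in $[4L,5L]$. Otherwise every return in that interval is a full departure, and \eqref{mass} at time $5L$ gives $1=r_*\mu_C+O(\eta)$. This is false for small $\eta$, because $r_*\mu_C>\sum_n\mu_nd_n(r_*)=1$. Lemma~\ref{lem:clear} now gives $Q(t_0)\le k$ at the fixed time $t_0=5L+K$.

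By Proposition~\ref{prop:escape}, the probability that $\Delta\le\eta$ on $[1,\Lambda]$ is at most $1-c$, from any initial state. Applying the Markov property at multiples of $\Lambda$ finishes the proof.
\end{proof}

\section{The Waiting Time}\label{sec:wait}

Bunching causes a macroscopic queue only if the return rate falls below $\alpha/C$. We now show that this is unavoidable near capacity.

\begin{theorem}\label{thm:wait}
Assume (i)--(iv), and let $\alpha_c$ be unstable. There is $\alpha_0<\alpha_c$, independent of $k$, such that for each fixed $\alpha\in(\alpha_0,\alpha_c)$ there are $c,K,\sigma_0>0$ with the following properties.

(a) For all large $k$ and every initial state,
\[
\frac c{\log k}\le\underline W\le\overline W\le K .
\]

(b) Fix $0<\sigma<\sigma_0$. Let the arrival rate on each interval $[j,j+1)$ be $k(\alpha+\sigma\xi_j)<\lambda_c$, where the $\xi_j$ are independent fair signs. Then $\underline W\ge c/\log(1/\sigma)$ for all large $k$ and every initial state.
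\end{theorem}

For comparison, suppose that demand is constant and that cars leave only when full. Groups of $C$ consecutive passengers then form a $GI/GI/k$ queue with Erlang arrivals and utilization $\rho=\alpha/\alpha_c$. Li and Goldberg~\cite{LG} bound the mean stationary queue length of such a system by $K/(1-\rho)$, where $K$ depends only on the normalized third moments of the interarrival and service times. Fewer than $C$ further passengers are waiting to complete a group. The mean wait under this rule is therefore $O(1/k)$ at every fixed $\alpha<\alpha_c$.

\subsection{Constant demand}

\begin{proof}[Proof of Theorem~\ref{thm:wait}(a)]
Put $\varepsilon=1-\alpha/\alpha_c$, and let $\Lambda$ be a large multiple of $\log k$. Suppose that $\cE$ holds and that
\begin{equation}\label{noqueue}
Q\le\delta k\quad\text{on }[3L,\Lambda],
\end{equation}
for a small fixed $\delta$. In the first two steps the constants do not depend on $\varepsilon$ or $\delta$.

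\emph{Step 1: nearly all cars leave full.} Let $B=\sum_nnD_n$ count boarding passengers. Since $dB=dA-dQ$, we have $B(J)=\alpha k|J|+O(\delta k)$ for $J\subset[3L,\Lambda]$ with $|J|\le L$. Write $S_n=(n/C)S_C+V_n$. The first part contributes
\[
\frac1{Ck}\int S_C(t-s)\,dB(s)=1-\varepsilon+O(\delta)
\]
to $(S\star D)(t)$. Therefore \eqref{mass} gives
\begin{equation}\label{waste}
(V\star D)(t)\le\varepsilon+O(\delta),\qquad 4L\le t\le\Lambda .
\end{equation}
Here $V_C=0$. For $n<C$, the function $V_n$ is bounded by one, is supported in $[0,L]$, and has integral $\mu_n-n\mu_C/C>0$. It may change sign, so we smooth it. For a small enough fixed $\vartheta>0$, and all $s$ and $t'$,
\[
\int V_n(t-s)e^{-\vartheta|t-t'|}\,dt\ge c\,e^{-\vartheta|s-t'|}\qquad(n<C).
\]
Multiply \eqref{waste} by $e^{-\vartheta|t-t'|}$ and integrate over $[4L,\Lambda]$, with $t'\in[\Lambda/5,4\Lambda/5]$. The departures within $L$ of the two endpoints contribute $O(e^{-\vartheta\Lambda/5})$. All other departures contribute nonnegative amounts. Keeping only those in $[t'-L,t']$, we get
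\[
\sum_{n<C}D_n[t'-L,t']=O\big((\varepsilon+\delta)k\big).
\]
Splitting $f_n$ in the same way as $S_n$ now shows that $\bar r(t')=\alpha/C+O(\varepsilon+\delta)$. Also $r_*=\alpha/C+O(\varepsilon)$. Thus $u=O(\varepsilon+\delta)$ on $[\Lambda/5,4\Lambda/5]$.

\emph{Step 2: the flow is nearly uniform.} Use the constants of Lemma~\ref{lem:rigid} at $\alpha_c$. Choose $\alpha_0$ so that these constants apply on $(\alpha_0,\alpha_c)$, every $\alpha$ in this range is unstable, and Step 1 gives $|u|\le\eta_0$ for all small $\delta$. Lemma~\ref{lem:clear} gives $I=O(\zeta^2)$ on $[\Lambda/5+K,4\Lambda/5]$. Lemma~\ref{lem:rigid} then removes $\varepsilon$ from the bound:
\begin{equation}\label{step2}
|u|\le K\delta\quad\text{on }[2\Lambda/5,3\Lambda/5].
\end{equation}

\emph{Step 3: the uniform flow breaks up.} Now fix $\alpha$, and take $\eta_1,K_1$ from Proposition~\ref{prop:escape}. Choose $\delta$ so that $K\delta\le\eta_1$ in \eqref{step2}, and let $\Lambda\ge15K_1\log k$. The proposition, with $t_0=2\Lambda/5$, shows that \eqref{noqueue} fails with probability at least $c$.

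On $\cE$, if $Q(t)>\delta k$ at some $t\in[3L,\Lambda]$, then \eqref{count} gives $Q\ge\delta k/2$ on $[t-\delta/(4\alpha),t]$. Hence $\E\int_0^\Lambda Q\ge ck$ from every initial state. Summing over successive windows gives $\underline W\ge c/\Lambda$, which is the lower bound.

\emph{Step 4: the upper bound.} Fix $\ell$ with $\alpha_c(\ell-L)-\alpha\ell\ge1$. If $Q(t)\ge Ck(2+\ell/b)$, then every departure in $(t,t+\ell]$ is full. Each car returns by time $t+L$, so by Wald's identity it departs at least $(\ell-L)/\mu_C$ times on average. The conditional mean of $Q(t+\ell)-Q(t)$ is then at most $-k$. From any state, this increment has second moment $O(k^2)$. Therefore
\[
\E Q(t+\ell)^2-\E Q(t)^2\le-2k\,\E Q(t)+Kk^2 .
\]
Summing over $t=0,\ell,2\ell,\dots$ bounds the long-run average of $\E Q$ at these times by $Kk$. In between, $\E Q$ grows by at most $\alpha k\ell$. Thus $\overline W\le K$.
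\end{proof}

\subsection{Fluctuating demand}

The logarithm in part (a) is the time needed to amplify noise of relative size $k^{-1/2}$. A modulated demand supplies noise of size $\sigma$ instead.

\begin{proof}[Proof of Theorem~\ref{thm:wait}(b)]
Given the signs, Lemma~\ref{lem:conc} holds with the current arrival rate in place of $\alpha$, by the same proof. Lemma~\ref{lem:avg} holds on each interval $[j,j+1)$ with the functions $d_n,\psi_n$ of that rate. Replacing the current rate by $\alpha$ adds $O(\sigma)$ to the error in \eqref{fluid}, and so adds $K\sigma$ to the bound in Lemma~\ref{lem:rigid}. Lemma~\ref{lem:clear} is unchanged for $\sigma<\epsilon/4$.

Let $\Lambda$ be a multiple of $15$ close to $K'\log(1/\sigma)$, with $K'$ so large that all exponential boundary terms below are $O(\sigma^2)$. Assume $\cE$ and \eqref{noqueue}, with $\delta$ small and fixed and $\sigma$ much smaller. Steps 1 and 2 again give \eqref{step2}. Let $[t_1,t_2]=[7\Lambda/15,8\Lambda/15]$. Lemmas~\ref{lem:clear} and~\ref{lem:rigid} now give $X=O(\zeta^2)$ and $u=O(\sigma)$ on $[t_1,t_2]$.

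The function $\Gamma$ is homogeneous of degree one in $(r,\alpha)$, and $\partial_r\Gamma=0$ at $r_*$. Hence $\partial_\alpha\Gamma=\Gamma(r_*)/\alpha$ there. This number has negative real part, because $|\varphi_n|<1$. On $[j,j+1)\subset[t_1,t_2]$, the value of $\Gamma$ at $\bar r$ and the current arrival rate is therefore $\Gamma(r_*)(1+\sigma\xi_j/\alpha)+O(\sigma^2)$.

Derive \eqref{duhamel} again from \eqref{dZ}, taking $\varrho$ to be $\bar r$ clipped as in \eqref{fluid}, and divide by $k$. The martingale term has variance $O(1/k)$, and the averaging errors are $O(k^{-1/3})$. Outside an event of probability $o(1)$, condition \eqref{noqueue} thus implies
\[
\bigg|\frac{Y(t_1)}k+\sigma\,\frac{\Gamma(r_*)}{\alpha}\,\frac{1-e^{-z}}z\sum_{j=t_1}^{t_2-1}e^{-z(j-t_1)}\xi_j\bigg|\le K\sigma^2 .
\]
The signs in this sum are independent of $Y(t_1)$. Reversing $\xi_{t_1}$ changes the expression inside the modulus by at least $c\sigma$. For small $\sigma$, the inequality therefore has probability at most $1/2$. So \eqref{noqueue} fails with probability at least $1/3$ for large $k$, and $\underline W\ge c/\Lambda$ follows as in Step 3.
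\end{proof}

\section{The Uniform Building}\label{sec:building}

It remains to find the roots for the cycle times \eqref{uniform}. The product $bC$ is the ratio of the stopping time of a full car to the time of a round trip to the top floor. The example in \cite{FR} has $F=100$, $\tau_e=1$\,s, $\tau_s=2.5$\,s and $C=20$, so that $b=1/40$ and $bC=1/2$.

\begin{theorem}\label{thm:building}
Consider the uniform building.

(a) If $b$ is rational, then $\alpha_c$ is regular. So is every $\alpha\in(\alpha_1,\alpha_c)$ whose steady-state value of $q$ is rational.

(b) For $C=20$ and $b=1/40$, the point $\alpha_c$ is unstable, while all $\alpha>\alpha_1$ close enough to $\alpha_1$ are stable.

(c) Given $0<\beta_1<\beta_2$ and $\rho>0$, there is $C_0$ with the following property. If $C\ge C_0$, $b$ is rational and $\beta_1\le bC\le\beta_2$, then $\alpha_c$ is unstable. So is a nonempty open interval of values $\alpha<\rho\alpha_c$.
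\end{theorem}

Theorem~\ref{thm:wait} thus applies in cases (b) and (c). By Hurwitz's theorem, it also applies for all $b$ close enough to these values, rational or not.

We have $\varphi_n(z)=e^{-bnz}g_n(z)$, where
\begin{equation}\label{gn}
g_n(z)=\int_0^1ny^{n-1}e^{-zy}\,dy=\frac{n!}{z^n}\Big(1-e^{-z}\sum_{l=0}^{n-1}\frac{z^l}{l!}\Big),\qquad g_n'=-\frac n{n+1}\,g_{n+1}.
\end{equation}

\subsection{Imaginary roots}

\begin{proof}[Proof of Theorem~\ref{thm:building}(a)]
The weights $w_n$ are rational when $q$ is. Let $j$ be the denominator of $b$, and put $s=1/z$ and $x=e^{-z/j}$. By \eqref{gn}, $1-\chi(z)=P(s,x)$ for a polynomial $P$ with rational coefficients, and $P(0,x)=P(s,0)=1$.

Suppose that $z\ne0$ is an imaginary root. Let $\Psi$ be an irreducible factor of $P$ over $\mathbb Q$ that vanishes at the corresponding point $(s,x)$. Both $\Psi(0,\cdot)$ and $\Psi(\cdot,0)$ are nonzero constants. In particular, $\Psi$ has some degree $d\ge1$ in $x$. Since $\bar s=-s$ and $\bar x=1/x$, the polynomial $\Psi^*(s,x)=x^d\Psi(-s,1/x)$ vanishes at the same point.

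The degrees of $\Psi^*$ in $s$ and $x$ do not exceed those of $\Psi$. It is not a constant multiple of $\Psi$, because $\Psi^*(0,x)$ is a nonzero multiple of $x^d$. So the two polynomials are coprime, and their common zeros are algebraic. Then $-z/j\neq0$ and $e^{-z/j}$ are both algebraic, which contradicts the Hermite--Lindemann theorem.
\end{proof}

\subsection{Twenty-person cars}

\begin{proof}[Proof of Theorem~\ref{thm:building}(b)]
At $\alpha_c$, the finite sums given by \eqref{wc} and \eqref{gn} evaluate to
\[
\chi(2\pi i)=1.022-0.526\,i,\qquad \chi'(2\pi i)=-1.325+0.657\,i,
\]
with errors below $10^{-3}$. The variable $T_n$ has mean $n/40+n/(n+1)$ and variance $n/[(n+1)^2(n+2)]$, from which $\sum_n|w_n|\,\E(T_n-1.3)^2<0.29$.

Let $\Xi(y)=e^{1.3y}\chi(2\pi i+y)$. Then $|\Xi(0)|>1.14$ and $|\Xi'(0)|<0.03$. The point $y_0=(\log\Xi(0))/1.3$ is within $0.002$ of $0.107-0.366\,i$. On the disc $|y-y_0|\le0.09$ we have $|y|<0.48$ and $0<\re y<0.2$. In the strip $0\le\re y\le0.2$ we have $|\Xi''|\le0.29\,e^{0.26}<0.38$. Hence, on the disc,
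\[
|\Xi(y)-\Xi(0)|\le0.03\,(0.48)+0.19\,(0.48)^2<0.06 .
\]
The continuous map $y\mapsto(\log\Xi(y))/1.3$ thus sends the disc to within $0.05$ of $y_0$, and so has a fixed point $y$. There $\chi(2\pi i+y)=1$ and $\re y>0$. Together with part (a), this shows that $\alpha_c$ is unstable.

As $\alpha\downarrow\alpha_1$, we have $m\to1$, and $q$ tends to a value in $(0.5,0.500001)$. By \eqref{dn}, the weights tend to
\[
w_n=-q^n\ \ (1<n<20),\qquad w_{20}=-\frac{q^{20}}{1-q},\qquad w_1=1+\frac{q^2}{1-q}\in(1.5,1.5001).
\]
For these weights, $\E T_1^2>0.358$, $\E T_1^4<0.227$ and $\sum_{n\ge2}|w_n|\,\E T_n^2<0.35$. Using $y^2/2-y^4/24\le1-\cos y\le y^2/2$, we get for $0<\omega\le2.5$
\[
1-\re\chi(i\omega)\ge\frac{\omega^2}2\Big[1.5\Big(0.358-\frac{0.227\,\omega^2}{12}\Big)-0.35\Big]>0 .
\]
For $\omega\ge2.5$ we have $\re\varphi_1(i\omega)=\cos(0.525\,\omega)\sin(\omega/2)/(\omega/2)\le0.32$. Indeed, the cosine is below $0.26$ up to $\omega=2\pi$, and beyond that the other factor is at most $1/\pi$ in modulus. Thus $\re\chi(i\omega)\le0.32\,w_1+(w_1-1)<1$.

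By symmetry and the maximum principle, $z=0$ is the only root in $\re z\ge0$. It is simple, since $\sum_nw_n\mu_n=\sum_{n\ge2}|w_n|(n\mu_1-\mu_n)>0$. Hurwitz's theorem gives stability for $\alpha$ near $\alpha_1$.
\end{proof}

The time unit in this example is 200 seconds. The unstable root, near $0.11+5.9\,i$, describes an oscillation with a period of about 210 seconds. This is noticeably shorter than the 290-second cycle of a full car.

\subsection{Large cars}

\begin{proof}[Proof of Theorem~\ref{thm:building}(c)]
By compactness it suffices to treat sequences with $C\to\infty$ and $bC\to\beta>0$. By part (a) and Hurwitz's theorem, we need only find a root with positive real part for the limiting equation. Note that $g_n(z)\to e^{-z}$ locally uniformly as $n\to\infty$.

At $\alpha_c$, the weights \eqref{wc} turn \eqref{chi} into a Riemann sum, and
\[
\chi(z)\to e^{-z}\Big[\frac{2(1-e^{-\beta z})}{\beta z}-e^{-\beta z}\Big].
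\]
Put $z=i\omega_j+y$ with $\omega_j=(2j+1)\pi/(1+\beta)$. The limiting equation becomes $e^{(1+\beta)y}=1-2(e^{\beta z}-1)/(\beta z)$. For large $j$, Rouch\'e's theorem gives a root with $y=O(1/j)$, and then
\[
(1+\beta)\re y=-\frac{2\sin\beta\omega_j}{\beta\omega_j}+O(j^{-2}).
\]
Since $0<\beta/(1+\beta)<1$, the sequence $\sin\beta\omega_j$ has Ces\`aro mean zero, and its square has Ces\`aro mean at least $1/2$. It therefore lies below some negative constant infinitely often. For large such $j$ we have $\re y>0$.

For light loads, choose $\alpha$ so that $q=1-b/\nu$, where $\nu>0$ is a small fixed rational number. The load distribution $d_n/r$ and its mean $m$ depend only on $q$. With $\Phi=\sum_n(d_n/r)\varphi_n(z)$, definition \eqref{chi} reads $\chi=\Phi-m\,\partial_\nu\Phi/\partial_\nu m$. By \eqref{dn},
\[
bm\to\nu(1-e^{-\beta/\nu}),\qquad\Phi\to e^{-z}\,\frac{1+\nu z\,e^{-\beta(z+1/\nu)}}{1+\nu z}.
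\]
The convergence is locally uniform for complex $\nu$ near the positive axis, so the $\nu$-derivatives converge too. For bounded $z$ and small $\nu$, the limit of $\chi$ is
\[
e^{-z}\,\frac{1+2\nu z}{(1+\nu z)^2}+O(e^{-\beta/(2\nu)})=e^{-z}\big(1-\nu^2z^2+O(\nu^3)\big).
\]
By Rouch\'e's theorem, this equals one at a point $z=2\pi i+4\pi^2\nu^2+O(\nu^3)$, whose real part is positive. Finally, \eqref{fixed} gives $\alpha/\alpha_c\le m\mu_C/(C\mu_1)=O(\nu)$, which is less than $\rho$ for small $\nu$. Instability persists on an interval around this $\alpha$.
\end{proof}

\section{Concluding Comments}\label{sec:concl}

For a large bank of elevators, the assumption of uncorrelated cars can be tested with the single equation $\chi(z)=1$. When the test signals instability at the capacity limit, the economy of scale in the waiting time is lost, up to a logarithm, over a whole range of subcritical loads. Near capacity the uniform flow is the only way to avoid a queue for long, and the cars cannot maintain it. The arguments use only assumptions (i)--(iv). They therefore apply to other pools of servers that batch greedily, as in the single-server computing model of \cite{Inoue}, provided that the service times satisfy those assumptions.

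Several questions remain. We expect that the mean wait stays bounded away from zero even for exactly constant demand, but we have not proved this. The obstacle is to exclude that each burst of congestion delivers the system very close to the uniform flow again. We have also not described the bunched state, which need not be periodic. Theorem~\ref{thm:sync}(a) concerns the uncorrelated start, and a bunched state might coexist with a stable uniform flow. Our constants are not explicit, so the theorems do not say how large $k$ must be in a particular building. Finally, \eqref{chi} can be computed for staged or tapered buildings, and it would be useful to know which designs keep its nonzero roots in the left half-plane.

\appendix
\section{Proof of Lemma~\ref{lem:conc}}\label{app}

Number the trips that begin after time zero in order of departure. Let trip $j$ have departure time $s_j$, load $n_j$ and duration $\tau_j$. Reveal the initial state and the whole passenger process, and then reveal $\tau_1,\tau_2,\dots$ in turn. The pair $(s_j,n_j)$ is known before $\tau_j$ is revealed, and $\tau_j$ has conditional density $f_{n_j}$. A sum over trips, minus the sum of the conditional means of its terms, is therefore a martingale in $j$. We drop the index $n_j$ below.

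\subsection*{Counts}

For $J\subset[L,H]$ we have $R(J)=\sum_j\one\{s_j+\tau_j\in J\}$. The conditional means add up to $k\int_J\bar r=O(k|J|)$, and the conditional variances are no larger. Freedman's inequality gives \eqref{count} for a fixed $J$, and it applies to the Poisson process $A$ as well.

Similarly, for $t\ge L$, the sum $k-I(t)=\sum_j\one\{s_j\le t<s_j+\tau_j\}$ has total conditional mean $k(S\star D)(t)$ and total conditional variance $O(k)$. This gives \eqref{mass} for a fixed $t$.

Take a union bound over a grid of mesh $1/k$, which costs a factor $O(k^2H^2)=e^{o(\zeta)}$. Monotonicity in $J$ extends \eqref{count} to all intervals. The increment of $k-I-k(S\star D)$ over $J$ is $k\int_J\bar r-R(J)$, so \eqref{mass} extends to all times. In particular, \eqref{dens} holds on $[L,H]$. For $t\in\cT$ and any unimodal $g\ge0$ supported in $[0,L]$, it follows that
\begin{equation}\label{uni}
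\sum_jg(t-s_j)\le K\Big(k\int g+\zeta^2\sup g\Big).
\end{equation}

\subsection*{Intensities}

Hazard rates are unbounded near the end of their support, so we truncate them. Put $\theta=k^{-0.6}$ and $h^\theta=h\,\one\{S\ge\theta\}$. This function is unimodal, is at most $K/\theta$, and has integral $\log(1/\theta)$. Let
\[
r^\theta(t)=\frac1k\sum_jh^\theta(t-s_j)\,\one\{s_j<t\le s_j+\tau_j\}.
\]

The variables $U_j=S(\tau_j)$ are independent and uniform on $[0,1]$. Over its whole duration, trip $j$ contributes $\log^+(\theta/U_j)$ to $k\int(\tilde r-r^\theta)$. It contributes at most $K/\max(U_j,\theta)$ to the total variation of $kr^\theta$. An interval of length at most $L$ meets only trips from a block of $Kk$ consecutive indices.

By Bernstein's inequality and a union bound, the following is overwhelmingly likely in every such block up to time $H$. All $U_j$ exceed $e^{-\zeta}$, only $O(k\theta)$ of them are below $\theta$, and $\sum_j1/\max(U_j,\theta)=O(k\log k)$. Hence
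\begin{equation}\label{trunc}
\int_J|\tilde r-r^\theta|=O(\zeta\theta),\qquad\TV_J(r^\theta)=O(\log k).
\end{equation}

For fixed $t$, the $j$th term of $kr^\theta(t)$ has conditional mean $(f\one\{S\ge\theta\})(t-s_j)$ and conditional variance at most $Kh^\theta(t-s_j)$. By \eqref{uni}, the means add up to $k\bar r(t)+O(k\theta)$, and the variances add up to $O(k\log k)$. Freedman's inequality shows that, except with probability $O(e^{-c\zeta})$,
\[
|r^\theta(t)-\bar r(t)|=O\Big(\zeta\sqrt{\frac{\log k}k}+\frac\zeta{k\theta}\Big)\le k^{-1/3}.
\]
By Fubini's theorem and Markov's inequality, it is overwhelmingly likely that the exceptional times in $\cT$ have total length at most $k^{-2}$.

Let $\hat r$ be $r^\theta$ clipped to within $k^{-1/3}$ of $\bar r$. This process is predictable, and $\TV_J(\hat r)\le\TV_J(r^\theta)+2\TV_J(\bar r)$. Since $r^\theta\le K/\theta$, we also have $\int_J|r^\theta-\hat r|=O(k^{-1.4})$. Together with \eqref{trunc}, this proves \eqref{hat}.

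\subsection*{The uncorrelated start}

In this case, put the $k$ initial trips at the beginning of each sum, as independent terms whose loads, ages and durations are revealed together. Each has load $n$, age $a$ and duration $\tau$ with joint density $d_n(r_*)f_n(\tau)\one\{0<a<\tau\}$. At positive times, their total mean in each sum is exactly the contribution of the extension $dD_n=kd_n(r_*)\,ds$ to $s<0$, and their variances obey the same bounds as above. Their variables $S(\tau)$ are independent, with density at most $L/b$, which changes only the constants in \eqref{trunc}. All the estimates therefore hold from time zero. \qed

\end{document}
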